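# RANDOMIZED NONGRADIENT MINIMIZATION OF SPARSE LIPSCHITZ CONVEX FUNCTIONS WITH NEARLY $n/\varepsilon$ FUNCTION VALUES

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Methods which minimize a convex function of $n$ variables from its values fall into two groups. Those of the first group use no structure. For a Lipschitz function on a Euclidean ball they reach the relative accuracy $\varepsilon$ with $O(n/\varepsilon^2)$ values [2, 3], or with $n^2$ values up to logarithmic factors [4]. Recent lower bounds for exact values [5, 6] show that these counts are nearly optimal for general convex functions.

Methods of the second group use sparsity. Sloboda [1] minimizes a quadratic function with a tridiagonal matrix by $5n-2$ values, while conjugate gradients with difference formulas take $2n^2+3n$ values for every matrix. For smooth functions, sparsity lowers the cost of estimating the Hessian matrix [7, 8]. For nonsmooth functions, Dong, Jiang, Lee, Padmanabhan and Ye [9] obtain a nearly linear count even at high accuracy. Their function, however, must be a sum of convex terms in few variables, and each term must have its own subgradient oracle. A sparse convex function need not have such a decomposition [10], and a nongradient method sees only the total value. One can also tabulate the function locally, but then the exponent of $1/\varepsilon$ grows with the number of interacting variables.

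This paper shows that sparsity alone, without smoothness or a convex decomposition, lowers the exponent of $1/\varepsilon$ from two to almost one.

Let a graph on $\{1,\dots,n\}$ be given, and let $N_i$ consist of $i$ and its neighbours. A function $f:E_n\to E_1$ is said to *have this pattern* if, for every $i$, the difference
$$f(x+te_i)-f(x)$$
depends only on $t$ and on the components $x_k$, $k\in N_i$. Put $d=\max_i|N_i|$. For $f$ of class $C^2$ the condition prescribes the zeros of the Hessian matrix. For a $q$-diagonal band matrix we have $d\le q$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $2\le p\le\infty$, $0<\varepsilon\le 1/2$, $0<\delta\le1$. Let $f$ be convex, have a known pattern, and satisfy $|f(x)-f(y)|\le L\|x-y\|_p$ on $E_n$ with known $L$. Let $Q$ be a known nonempty closed convex subset of an $\ell_p$-ball of radius $R$. Then a randomized algorithm using at most*
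$$n\,\varepsilon^{-1-\delta}\,\bigl(d\log_2(2n/\varepsilon)\bigr)^{C/\delta}\tag{1}$$
*exact values of $f$ finds, with probability at least $3/4$, a point $x\in Q$ with*
$$f(x)-\min_Q f\le\varepsilon LR .$$

The values may be taken outside $Q$. The pattern enters (1) only through $d$, so it need not be a band or have small separators. The rate $1/\varepsilon$ is that of Nesterov's smoothing [11], which requires an explicit representation of $f$. We do not claim that (1) is optimal, and its last factor makes the result a theoretical one.

Averaging $f$ over random shifts of size $\varepsilon$ produces a smooth function, but estimating the average by fresh samples brings back the factor $\varepsilon^{-2}$ [12]. An average over a few fixed shifts can be computed exactly, but it has corners. Our construction takes the shifts to be step functions of one parameter, with steps placed according to the measured curvature. Each coordinate difference involves only $d$ components of the shift, so it can be averaged exactly at small cost. The construction is repeated at decreasing scales, and a scale is renewed only after a sufficient decrease of the function.

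The inner iteration combines known devices: variance reduction with a fixed reference point [13, 14], sliding [15], the prox-method [16], and nonuniform sampling of coordinates [17]. Colourings of the pattern are used as in [8], and the first inequality of Lemma 1 is a separable majorant of the kind used in [18].

## MATHEMATICAL DESCRIPTION OF THE ALGORITHM

Move the centre of the ball to the origin and replace $f(x)$ by $f(Rn^{-1/p}x)/(LR)$. Write $|\cdot|$ for the Euclidean norm and $f^*=\min_Qf$. Then
$$|f(x)-f(y)|\le\|x-y\|_\infty\ \text{ on }E_n,\qquad |x|^2\le n,\quad f(x)-f^*\le2\ \text{ on }Q,\tag{2}$$
and the required error is $\varepsilon$. We may assume $\delta\ge1/\log_2(1/\varepsilon)$, since the bound for this value of $\delta$ implies the bound for smaller values after a change of $C$. Put
$$\Lambda=d\log_2(2n/\varepsilon),\qquad m=\lceil5/\delta\rceil+1,\qquad M=\bigl\lceil\max\{\varepsilon^{-1/(2m-2)},\Lambda^{cm}\}\bigr\rceil,$$
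$$\rho_l=\varepsilon M^{-l-1},\qquad \theta_l=M\rho_l^2/\rho_1,\qquad \tau=\rho_1,\qquad S=M/\rho_1 .$$
Thus $\theta_1=\varepsilon/M=\tau^2S$ and $\theta_{l+1}=\theta_l/M^2$.

The constant $c$ is chosen as follows. Finitely many factors below are bounded by fixed polynomials in $d$, $m$ and $\log(nM/\rho_{m+1})$. All of them are at most $A=(c\Lambda)^{c_0}$, where $c_0$ is an absolute constant independent of $c$. Since $\Lambda\ge2$, a sufficiently large absolute $c$ gives
$$M\ge A^{10m}.$$

For a convex function $\varphi$ and $r\ge0$ let
$$b_i(\varphi;x,r)=\varphi(x+re_i)+\varphi(x-re_i)-2\varphi(x).$$
This quantity is nonnegative, and $b_i(\varphi;x,r)/r$ is nondecreasing in $r$.

**Definition 1.** Let $w_1,\dots,w_m\in Q$ and $0\le\omega<1$. Put $F_{0,\omega}=f$. If $F_{l-1,\omega}$ has been defined, the *level* $l$ is built as follows. For each $i$ divide $[0,1)$ into $M^4$ intervals over which the function
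$$\omega\mapsto\sum_{k\in N_i}b_k(F_{l-1,\omega};w_l,2M^3\rho_l)\tag{3}$$
has equal integrals. Let $\xi^l_i(\omega)$ be constant on each of these intervals. All the constants are drawn independently and uniformly from $[-\rho_l,\rho_l]$. With $\bar x=(x+w_l)/2$ put
$$F_{l,\omega}(x)=\frac1MF_{l-1,\omega}(x)+\Bigl(1-\frac1M\Bigr)\frac{F_{l-1,\omega}(\bar x+\xi^l(\omega))+F_{l-1,\omega}(\bar x-\xi^l(\omega))}2 .$$
Finally, let
$$F_l(x)=\int_0^1F_{l,\omega}(x)\,d\omega,\qquad B_l(x,r)=\sum_ib_i(F_l;x,r).$$

All the functions $F_{l,\omega}$ and $F_l$ are convex, have the pattern of $f$, and satisfy the Lipschitz condition in (2). Convexity and the Lipschitz condition give
$$0\le F_l(x)-\frac1MF_{l-1}(x)-\Bigl(1-\frac1M\Bigr)F_{l-1}(\bar x)\le\rho_l .\tag{4}$$
In particular $F_l\ge f^*$ on $Q$.

**Definition 2.** Let $\Pi$ be the Euclidean projection onto $Q$, and let $\rho=\rho_{m+1}$, $\alpha=1/(8\tau S)$. A *cycle* starting from $x_0\in Q$ consists of Step (i), followed by $K=\lceil M/\tau\rceil$ repetitions of Steps (ii)–(iv).

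Step (i): Put $w_1=\dots=w_m=y=z=x_0$ and build the levels $1,\dots,m$.

Step (ii): For every $i$ compute
$$\bar g_i=\frac{F_m(y+\rho e_i)-F_m(y-\rho e_i)}{2\rho},\qquad \sigma_i=\frac2n+\max_r\frac{b_i(F_m;y,r)}{r^2},$$
where $r$ runs through the numbers $\rho,2\rho,4\rho,\dots$ not exceeding $2n$. Choose $s_i\ge5d\sigma_i$ with $\sum s_i=S$. If this is impossible, stop and return $x_0$.

Step (iii): Do the following $n$ times. Put
$$u=\Pi(z-\alpha\bar g),\qquad v=y+\tau(u-y).$$
Draw $i$ with probability $s_i/S$ and, independently, $\zeta$ uniformly from $[-1,1]^n$. Let $\zeta^\pm$ be $\zeta$ with its $i$-th component replaced by $\pm1$. Put
$$\hat g=\bar g+\frac S{s_i}\Bigl(\frac{F_m(v+\rho\zeta^+)-F_m(v+\rho\zeta^-)}{2\rho}-\bar g_i\Bigr)e_i$$
and replace $z$ by $\Pi(z-\alpha\hat g)$. After the $n$ repetitions let $\bar v$ be the mean of the points $v$. Replace $y$ by $\bar v$ if $F_m(\bar v)<F_m(y)$.

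Step (iv): Form the finite sets and numbers
$$X_m=\{y\},\qquad X_{l-1}=X_l\cup\tfrac12(X_l+w_l),\qquad \mu_l=\min_{X_{l-1}}F_{l-1},\qquad a_l=F_{l-1}(w_l).$$
Call the level $l$ *intact* if $\mu_l\ge a_l-\theta_l$. If some level is not intact, take the smallest such $l$ and a point $x\in X_{l-1}$ at which $\mu_l$ is attained. Put $w_l=\dots=w_m=y=x$ and build the levels $l,\dots,m$ anew. This is a *renewal at level $l$*.

The result of the cycle is the final point $w_1$. The algorithm performs $\lceil\log_2(32/\varepsilon)\rceil$ cycles. The first starts at any point of $Q$, and each further one starts at the preceding result.

We begin with three inequalities for second differences.

**Lemma 1.** *Let $\varphi$ be convex and have the given pattern.*

*a) For $g\in\partial\varphi(x)$ and every $h$,*
$$\varphi(x+h)-\varphi(x)-(g,h)\le\frac1d\sum_ib_i(\varphi;x,d|h_i|).$$

*b) If $\|h\|_\infty\le r$, then*
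$$b_i(\varphi;x+h,r)\le\frac2d\sum_{k\in N_i}b_k(\varphi;x,2dr).$$

*c) Let $\bar x=(x+w)/2$ and $J=(\varphi(x)+\varphi(w))/2-\varphi(\bar x)$. For integers $0\le\nu_k\le d$,*
$$\sum_k\nu_kb_k(\varphi;\bar x,r)\le2d^2J+\frac12\sum_k\nu_kb_k(\varphi;w,2r).$$

Proof. The degrees of the graph are less than $d$, so its vertices split into $d$ independent sets, possibly empty. If $h$ is supported on an independent set $I$, changing its components one at a time gives
$$\varphi(x+h)-\varphi(x)=\sum_{i\in I}[\varphi(x+h_ie_i)-\varphi(x)].\tag{5}$$

a) The point $x+h$ is the mean of the $d$ points $x+dh_I$, where $h_I$ is the restriction of $h$ to one of the independent sets. Apply convexity, (5), and the inequality $\varphi(x+te_i)-\varphi(x)\le tg_i+b_i(\varphi;x,|t|)$.

b) We may suppose that $h$ is supported on $N_i$. Let $D(h)\ge0$ denote the left side in a). Then
$$b_i(\varphi;x+h,r)\le D(h+re_i)+D(h-re_i),$$
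and a) applies to both terms.

c) Let $I$ be independent and $h=r\sum_{k\in I}e_k$. By convexity, $\varphi(\bar x\pm h)\le(\varphi(x)+\varphi(w\pm2h))/2$. Adding these inequalities and using (5), we obtain
$$\sum_{k\in I}b_k(\varphi;\bar x,r)\le2J+\frac12\sum_{k\in I}b_k(\varphi;w,2r).$$
Now split each of the sets $\{k:\nu_k\ge j\}$, $j=1,\dots,d$, into $d$ independent sets and add. ∎

Call a point $x$ *$l$-regular* if
$$B_l(x,r)\le\frac{A^{l+1}}{\rho_1}\,r\max(r,\rho_{l+1})\qquad\text{for all }r>0 .$$
At such a point, and down to the scale $\rho_{l+1}$, the function $F_l$ behaves like a smooth function whose Hessian matrix has trace at most $A^{l+1}/\rho_1$. By (2) and (5) we have $B_0(x,r)\le2dr$, so every point is $0$-regular.

The next theorem holds for all $x\in Q$ simultaneously. It can therefore be applied to points which depend on $\xi^l$.

**Theorem 2.** *Whenever the level $l$ is built, the following holds with conditional probability at least $1-\varepsilon/M^5$. Let $x\in Q$ and $\bar x=(x+w_l)/2$. If $x$, $\bar x$ and $w_l$ are $(l-1)$-regular and*
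$$J=\tfrac12F_{l-1}(x)+\tfrac12F_{l-1}(w_l)-F_{l-1}(\bar x)\le2M\theta_l,$$
*then $x$ is $l$-regular.*

Proof. Write $\varphi_\omega=F_{l-1,\omega}$, $\xi=\xi^l$ and $t=\rho_l$. For an interval $I$ of the division belonging to the index $i$, put
$$Y_{i,I}(x)=\int_I\sum_{k\in N_i}b_k(\varphi_\omega;x,6dt)\,d\omega .$$
These numbers do not depend on $\xi$.

Fix $i$, $x\in E_n$ and $r\in[t/M,t]$, and condition on the components $\xi_k$, $k\ne i$. Let $\xi'$ be $\xi$ with its $i$-th component replaced by zero. The function
$$\psi_I(s)=\int_I\varphi_\omega(x+\xi'(\omega)+se_i)\,d\omega$$
is convex. Let $V$ be the mass of the measure $\psi_I''$ on $[-2t,2t]$. By convexity and Lemma 1 b),
$$V\le\frac{\psi_I(3t)+\psi_I(-3t)-2\psi_I(0)}t\le\frac{2Y_{i,I}(x)}t .$$
If $s$ is the value of $\xi_i$ on $I$, then
$$Z_I=\int_Ib_i(\varphi_\omega;x+\xi(\omega),r)\,d\omega=\int(r-|s'-s|)_+\,\psi_I''(ds').$$
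The variables $Z_I$ are independent, and
$$0\le Z_I\le rV\le2\frac rtY_{i,I},\qquad \mathbf EZ_I\le\frac{r^2V}{2t}\le\frac{r^2}{t^2}Y_{i,I}.$$

A variable $Z\in[0,a]$ satisfies $\mathbf Ee^{Z/a}\le\exp(2\mathbf EZ/a)$. Hence, except with probability $e^{-\lambda}$,
$$\int_0^1b_i(\varphi_\omega;x+\xi(\omega),r)\,d\omega\le2\frac{r^2}{t^2}\sum_IY_{i,I}(x)+2\lambda\frac rt\max_IY_{i,I}(x).\tag{6}$$
The same is true for $-\xi$.

Both sides of (6) depend only on $r$ and on at most $d$ components of $x$. By (2) they are Lipschitz in these variables, with a constant polynomial in $d$, $\lambda$ and $1/t$. Cover $[-\sqrt n,\sqrt n]^{N_i}\times[t/M,t]$ by a grid so fine that passing to the nearest node changes the difference of the two sides by at most $t^2/(nM^2)$. The logarithm of the number of nodes is $O(d\log(nM\lambda/t))$. A sufficiently large $\lambda=O(d\log(nM/\rho_{m+1}))$ therefore permits a union bound. With the stated probability, (6) holds with an additional term $r^2/n$ on the right, for both signs, all $i$, all $x\in Q$ and all $r\in[t/M,t]$.

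Now let $x$ satisfy the assumptions, and put $H=A^l/\rho_1$. We use (6) at $\bar x$. Regularity gives
$$\sum_{i,I}Y_{i,I}(\bar x)\le dB_{l-1}(\bar x,6dt)\le36d^3Ht^2 .$$

For each $i$ choose an interval $I_i$ at which $Y_{i,I}(\bar x)$ is largest. Apply Lemma 1 c) to $\varphi_\omega$, with the radius $M^3t$ and with
$$\nu_k=|\{i\in N_k:\omega\in I_i\}| .$$
Each $I_i$ carries the fraction $M^{-4}$ of the integral of (3). Integration over $\omega$ and the monotonicity of $b_k/r$ give
$$\sum_iY_{i,I_i}(\bar x)\le\frac{6d}{M^3}\Bigl(2d^2J+\frac d{2M^4}B_{l-1}(w_l,2M^3t)\Bigr)\le\frac{36d^3Ht^2}M .$$
Here we have used $J\le2HM^2t^2$ and $B_{l-1}(w_l,2M^3t)\le4HM^6t^2$.

A displacement $r$ of $x$ displaces $\bar x$ by $r/2$, and second differences increase with the radius. Also $B_{l-1}(x,r)/M\le Hrt/M\le Hr^2$ for $t/M\le r\le t$. For these $r$, Definition 1 thus yields
$$B_l(x,r)\le Hr^2+72d^3(1+\lambda)Hr^2+r^2\le AHr^2 .$$
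For $r>t$, Lemma 1 b) gives
$$B_l(x,r)\le B_{l-1}(x,r)+2B_{l-1}(\bar x,2dr)\le(1+8d^2)Hr^2\le AHr^2.$$
For $r<t/M$ the required bound follows from the monotonicity of $B_l(x,r)/r$. ∎

The whole algorithm builds at most $mM^4/\varepsilon$ levels. For the analysis we modify it by drawing each $\xi^l$ conditionally on the event in Theorem 2. The two processes can be coupled so that they differ with probability at most $m/M\le1/8$. The random choices in Step (iii) are unchanged. Theorems 3–5 concern the modified process.

Put $a_{m+1}=\mu_{m+1}=F_m(y)$. By (4),
$$\mu_1\le\mu_2\le\dots\le\mu_{m+1}.\tag{7}$$

**Theorem 3.** *At the beginning of each Step (ii), all levels are intact and $y$ is $m$-regular. The cycle does not stop in that step. The sum of the decreases of $F_m(y)$ in all Steps (iii) of the cycle is at most $2^m(\gamma+\theta_1)$, where $\gamma=f(x_0)-f^*$.*

Proof. We show at the same time that, throughout the cycle,
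$$w_l\text{ is }(l-1)\text{-regular},\qquad a_{l+1}\le a_l+\theta_l/4,\qquad l=1,\dots,m.\tag{8}$$

Suppose first that the levels $l,\dots,m$ are built at one $(l-1)$-regular point $x$. At each of them $\bar x=x$ and $J=0$. Theorem 2 shows successively that $x$ is $k$-regular for $k=l,\dots,m$. The linear terms for $\pm\xi^k$ cancel, so Lemma 1 a) gives
$$a_{k+1}-a_k\le\frac1dB_{k-1}(x,d\rho_k)\le\frac{dA^k\rho_k^2}{\rho_1}\le\frac{\theta_k}4 .$$
This proves (8) and the regularity of $y$ after Step (i). At that moment all sets $X_k$ equal $\{x_0\}$, so all levels are intact. Step (iii) preserves (8).

In Step (iv), let $l$ be the smallest level which is not intact, and let $l=m+1$ if there is none. We claim that, for $1\le k<l$,
$$x\in X_k,\quad F_k(x)\le a_k+\theta_k\quad\Longrightarrow\quad x\text{ is }k\text{-regular}.\tag{9}$$
Indeed, $x$ and $\bar x=(x+w_k)/2$ belong to $X_{k-1}$. Since the level $k$ is intact, $F_{k-1}(\bar x)\ge a_k-\theta_k$. From (4) and convexity we obtain
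$$F_{k-1}(x)\le a_k+2M\theta_k,\qquad F_{k-1}(\bar x)\le a_k+M\theta_k,\qquad J\le(M+1)\theta_k .$$
For $k>1$, (8) implies $a_k+2M\theta_k\le a_{k-1}+\theta_{k-1}$, so $x$ and $\bar x$ are $(k-1)$-regular by induction. For $k=1$ they are $0$-regular in any case. Theorem 2 now proves (9).

A point attaining $\mu_l$ has value at most $a_l$. It is therefore $(l-1)$-regular, by (8) and (9) if $l>1$, and trivially if $l=1$. If $l=m+1$, this point is $y$. Otherwise the argument used for Step (i) applies to the renewal, and (8) is preserved because $a_l$ decreases.

After a renewal the levels $l,\dots,m$ are intact, since the sets $X_{l-1},\dots,X_m$ consist of the new point alone. The remaining sets $X_k$ are subsets of the former ones, so the lower levels stay intact. The $m$-regularity of $y$ gives
$$5d\sum_i\sigma_i\le5d\Bigl(2+\frac{A^{m+1}}{\rho_1}\log_2\frac{4n}{\rho}\Bigr)\le S ,$$
and Step (ii) can be carried out.

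It remains to bound the decreases. Consider a renewal at level $k$. It leaves $a_j$ unchanged for $j<k$ and decreases $a_k$ by more than $\theta_k$. For $j>k$, (7) and (8) give
$$a_j^{\rm new}\le\mu_k+\theta_k/2\le a_{m+1}^{\rm old}+\theta_k/2\le a_j^{\rm old}+\theta_k .$$

Let $U_k$ be $\theta_k$ times the number of renewals at level $k$. Each $a_j$ starts below $f(x_0)+\theta_1$ and never falls below $f^*$. Hence
$$U_j\le\gamma+\theta_1+\sum_{k<j}U_k,\qquad\text{so that}\qquad\sum_{k\le m}U_k\le(2^m-1)(\gamma+\theta_1).$$
In the same way, the total decrease of $a_{m+1}$ is at most $\gamma+\theta_1+\sum_kU_k$. ∎

The next estimate uses second differences only at the point $y$. Fix a minimizer $x^*\in Q$.

**Theorem 4.** *Let Step (iii) start with $y,z$ and produce $\bar v,z'$. Conditionally on the preceding computation,*
$$\tau\bigl(F_m(y)-F_m(x^*)\bigr)\le\mathbf E\bigl[F_m(y)-F_m(\bar v)\bigr]+\frac{4\theta_1}n\,\mathbf E\bigl[|z-x^*|^2-|z'-x^*|^2\bigr]+4\tau\theta_1 .$$

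Proof. Write $F=F_m$. We have $b_i(F;y,t)\le4\sigma_i(t^2+\rho^2)$ for all $t\ge0$. For $t\le n$ this follows by increasing $t$ to the next radius used in Step (ii). For $t>n$ it follows from $b_i\le2t$.

The $i$-th component of any subgradient at $y$ lies between the two one-sided difference quotients with step $\rho$. It therefore differs from $\bar g_i$ by at most $\sigma_i\rho/2$. Lemma 1 a) gives, for all $h$,
$$F(y+h)\le F(y)+(\bar g,h)+\sum_is_ih_i^2+S\rho^2 .\tag{10}$$

Let $\tilde F(v)=\mathbf EF(v+\rho\zeta)$. This function is convex and differentiable, and $F\le\tilde F\le F+\rho$. Fix $v$ and put $x=v+\rho\zeta$ and $g=\nabla F(x)$, which exists almost surely. Compare (10) with the supporting hyperplane at $x$, taking $h_i=(g_i-\bar g_i)/(2s_i)$. We obtain
$$\sum_i\frac{(g_i-\bar g_i)^2}{4s_i}\le F(y)-F(x)-(g,y-x)+S\rho^2 .\tag{11}$$

Denote
$$W=\mathbf E\sum_i\frac{(g_i-\bar g_i)^2}{s_i},\qquad D=F(y)-\tilde F(v)-(\nabla\tilde F(v),y-v).$$
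Since $\mathbf E(g,\rho\zeta)=\mathbf E(g-\bar g,\rho\zeta)\le W/8+2S\rho^2$, the expectation of (11) yields
$$D\ge W/8-3S\rho^2 .\tag{12}$$
The difference quotient in Step (iii) is the mean of $g_i$ with respect to $\zeta_i$. Consequently
$$\mathbf E\hat g=\nabla\tilde F(v),\qquad\mathbf E|\hat g-\bar g|^2\le SW .\tag{13}$$

Consider one of the $n$ repetitions, leading from $z$ to $z^+$. Add the inequalities characterizing the two projections, and estimate $\alpha(\hat g-\bar g,u-z^+)$ by half the sum of the squares. This gives
$$\alpha(\hat g,u-x^*)\le\tfrac12|z-x^*|^2-\tfrac12|z^+-x^*|^2+\tfrac12\alpha^2|\hat g-\bar g|^2 .\tag{14}$$
On the other hand, $\tau(u-x^*)=(1-\tau)(v-y)+\tau(v-x^*)$. Convexity, (12) and $\tau\le1/2$ imply
$$\begin{aligned}
\tau(\nabla\tilde F(v),u-x^*)&\ge\tilde F(v)-(1-\tau)F(y)-\tau\tilde F(x^*)+(1-\tau)D\\
&\ge F(v)-(1-\tau)F(y)-\tau F(x^*)+W/16-3S\rho^2-\tau\rho .
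\end{aligned}$$

The points $u$ and $v$ are determined before $i$ and $\zeta$ are drawn. Multiply (14) by $\tau/\alpha$ and take the conditional expectation. By (13), its last term contributes at most $W/16$. Therefore
$$F(v)-F(y)+\tau(F(y)-F(x^*))\le4\theta_1\mathbf E\bigl[|z-x^*|^2-|z^+-x^*|^2\bigr]+3S\rho^2+\tau\rho .$$
The choice of $M$ ensures that $S\rho^2=\tau M^{1-2m}\le\tau\theta_1$ and $\rho\le\theta_1$. Averaging over the $n$ repetitions and using the convexity of $F$ completes the proof. ∎

**Theorem 5.** *If a cycle starts with the error $\gamma$, the error $\gamma'$ of its result satisfies*
$$\mathbf E\gamma'\le\gamma/2+2^{m+3}\theta_1 .$$

Proof. Consider the beginning of any Step (ii), and put $a=F_m(y)$ and $\Delta_l=a-F_l(x^*)$. All levels are intact, so (7) gives $a_l\le a+\theta_l$. With $\kappa=(1+1/M)/2$, convexity and (4) give
$$F_l(x^*)\le\kappa F_{l-1}(x^*)+(1-\kappa)a_l+\rho_l ,$$
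and hence $\Delta_l\ge\kappa\Delta_{l-1}-\theta_l-\rho_l$.

The number $a_1=f(w_1)$ never increases during the cycle. Thus $\Delta_0=a-f^*\ge\gamma'-\theta_1$. Since $\sum_l(\theta_l+\rho_l)\le2\theta_1$, we conclude that
$$F_m(y)-F_m(x^*)\ge2^{-m}\gamma'-3\theta_1 .$$

Add the inequalities of Theorem 4 over the cycle and take expectations. Renewals do not change $z$, so the distance terms telescope, and $|x_0-x^*|^2\le4n$. Theorem 3 bounds the first terms on the right. We obtain
$$K\tau\,(2^{-m}\mathbf E\gamma'-3\theta_1)\le2^m(\gamma+\theta_1)+16\theta_1+4K\tau\theta_1 .$$
The assertion follows from $K\tau\ge M\ge4^{m+3}$. ∎

## NUMBER OF FUNCTION VALUES

The integrals in Definition 1 are finite sums. One value $F_{l,\omega}(x)$ is a convex combination of at most $3^m$ values of $f$. The shifts have at most $mnM^4$ intervals altogether. Thus one value of $F_l$ costs at most $3^mmnM^4$ values of $f$.

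Coordinate differences are much cheaper. Each argument of $f$ occurring in $F_{l,\omega}(x)$ has the form
$$\beta x+x'+\sum_j\beta_j\xi^j(\omega),$$
where the scalars $\beta,\beta_j$ and the vector $x'$ do not depend on $x$ or $\omega$. By the definition of the pattern,
$$F_{l,\omega}(x+te_i)-F_{l,\omega}(x)$$
depends on $\omega$ only through the components $\xi_k^j(\omega)$ with $k\in N_i$. It is therefore a step function with at most $dmM^4$ known intervals. This whole function, and with it its integral, is obtained from at most $2\cdot3^mdmM^4$ values of $f$.

Building a level requires $2n$ such differences. Step (ii) requires $O(n\log(n/\rho))$ of them, and Step (iii) requires $n$. Steps (iii) and (iv) also use $O(2^m)$ values of the functions $F_l$. Hence Step (i), and each repetition of Steps (ii)–(iv), costs at most $6^mAnM^4\le nM^5$ values of $f$.

Proof of Theorem 1. Counting Step (i) as one repetition, the algorithm makes at most $M^4/\varepsilon$ repetitions. It therefore uses at most $nM^9/\varepsilon$ values. Since $9/(2m-2)\le\delta$,
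$$M^9\le2^9\varepsilon^{-\delta}\Lambda^{9cm},$$
which proves (1).

By (2) and Theorem 5, the expected final error of the modified process is at most
$$\varepsilon/16+2^{m+4}\varepsilon/M\le\varepsilon/8 .$$
This error exceeds $\varepsilon$ with probability at most $1/8$. The actual algorithm differs from the modified one with probability at most $1/8$. ∎

The following table compares the numbers of function values for $p=2$. Here $d$ and $\delta$ are fixed, and logarithmic factors are omitted. The first two methods do not require a pattern.

| | accuracy $\varepsilon$ | accuracy $n^{-1/2}$ |
|---|---|---|
| random directions [2, 3] | $n\varepsilon^{-2}$ | $n^2$ |
| Protasov's method [4] | $n^2$ | $n^2$ |
| Theorem 1 | $n\varepsilon^{-1-\delta}$ | $n^{(3+\delta)/2}$ |

## APPLICATIONS

Theorem 1 covers the following problems.

a) Let $f$ be a convex sum of $N$ terms, each Lipschitz with constant one in the maximum norm. Suppose that each variable shares a term with at most $d-1$ other variables, and that these are known. This situation occurs in grid and network problems, and in control problems whose state equations are imposed by penalties. The terms need not be convex or separately observable. Take $p=\infty$ and $L=N$. Over any known nonempty closed convex subset of $[-1,1]^n$, the error $\varepsilon N$ is attained with the number of values (1).

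b) Let $d$ be fixed and $\varepsilon=n^{-a}$ with a fixed $a\in(0,1)$. A sufficiently small $\delta$ makes (1) at most $O(n^{2-b})$ for some $b>0$. Thus, for every known pattern of bounded degree, the count is subquadratic throughout this range of accuracies.

c) A growth condition improves the count further. In addition to the assumptions on $f$ and $Q$ in Theorem 1, let
$$f(x)-f^*\ge\mu\operatorname{dist}_p(x,X^*)^\nu\qquad\text{on }Q,$$
where $X^*$ is the set of minimizers over $Q$, and $\mu>0$, $\nu\ge1$ are known. For a required error $0<\eta<LR$ put
$$T=\max\{2,\ 2L\mu^{-1/\nu}\eta^{1/\nu-1}\},\qquad t=\lceil\log_2(2LR/\eta)\rceil .$$
Then the error $\eta$ is attained, with probability at least $3/4$, using
$$O\Bigl(t\log(2t)\,nT^{1+\delta}\bigl(d\log_2(2nT)\bigr)^{C/\delta}\Bigr)$$
values.

Indeed, suppose that the current error is at most $\gamma$, where $\gamma>\eta$. The ball of radius $(\gamma/\mu)^{1/\nu}$ about the current point contains a minimizer. Apply Theorem 1 to its intersection with $Q$, with $\varepsilon=1/T$. The best of $\lceil\log_2(4t)\rceil$ independent runs has error at most $\gamma/2$, except with probability at most $1/(4t)$. Starting from $\gamma=2LR$, it suffices to halve the error $t$ times.

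For a strongly convex objective we have $\nu=2$, and $T$ is of order $1+L/\sqrt{\mu\eta}$. For a sharp minimum we have $\nu=1$, and $T$ does not depend on $\eta$.

We leave open whether, for general convex functions with a pattern of bounded degree, a subquadratic dependence on $n$ can be combined with a logarithmic dependence on $1/\varepsilon$.

## Summary

A randomized nongradient method is given for globally Lipschitz convex functions of $n$ variables with a known pattern in which each variable interacts with fewer than $d$ others. Over a closed convex subset of an $\ell_p$-ball, $2\le p\le\infty$, it attains the relative accuracy $\varepsilon$ with probability at least $3/4$. It uses $n\varepsilon^{-1-\delta}(d\log_2(2n/\varepsilon))^{O(1/\delta)}$ exact function values, for any $0<\delta\le1$. Neither smoothness nor a decomposition into convex terms is assumed.
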